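# Variable screening at the parametric rate for the sparse varying coefficient Cox model with one-signed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study screening in the varying coefficient Cox model when each active coefficient function stays a distance of order $n^{-\kappa_1}$ from zero, as in the sure screening theorem of Qu and Sun. We construct a non-marginal procedure that selects exactly the true model with probability at least $1-\exp(-cn^{1-2\kappa_1})$ whenever $\log p\le cn^{1-2\kappa_1}$. Both powers of $n$ are optimal, and neither involves the bandwidth, the model size or the tail index of the covariates. We assume $\kappa_1<1/2$, a regular exposure density, a coefficient vector of bounded norm with bounded second derivatives, covariates with bounded moments of all orders, and a small-ball condition. The model size is $O(n^{\kappa_2})$ with $5\kappa_2+\kappa_1<2$. If sparse linear combinations of the covariates also have bounded moments, then $5\kappa_2+2\kappa_1<4$ suffices. The procedure uses exhaustive search. In part of the latter range, we prove that low-degree statistics cannot separate the model from the null model.

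AMS 2000 subject classifications: 62N01, 62G08, 62C20.

Keywords and phrases: Bias correction, Cox model, Minimax rate, Non-marginal screening, Varying coefficient.

## 1. INTRODUCTION

The effect of a gene on survival may change with age or another exposure. A standard description is the varying coefficient Cox model

$$\lambda(t|Z,V)=\lambda_0(t)\exp\{\beta^*(V)^TZ\},\tag{1}$$

with covariates $Z\in R^p$, exposure $V\in[0,1]$, and unknown $\lambda_0$ and $\beta^*$. When $p$ far exceeds the sample size $n$, one first seeks a small set containing $M^*=\{j:\beta_j^*\not\equiv0\}$.

Marginal screening [5] has been extended to survival data [20] and to varying coefficients [6], but it can miss variables that matter only jointly. Joint screening by a sparsity-constrained likelihood was developed in [16], carried to the Cox model in [17], and combined with splines for model (1) in [18].

The closest work is that of Qu and Sun [13], who use a kernel partial likelihood. They assume

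$$\inf_v\min_{j\in M^*}|\beta_j^*(v)|\ge\omega_1n^{-\kappa_1},\tag{2}$$

a model size $k$ of order $n^{\kappa_2}$, a bandwidth of order $n^{-\gamma}$ with $1/6<\gamma<1/2$, and covariate tails of order $\exp(-cx^\alpha)$. Their Theorem 3.1 bounds the probability of missing an active variable by

$$Cn^{2+\kappa_2}p^k\exp\{-cn^{(1-2\gamma-2\kappa_1-\kappa_2)\alpha/(\alpha+2)}\}.\tag{3}$$

This is informative only when $\kappa_1+\kappa_2<1/3$, and it never allows $\log p$ to reach $n^{2/3}$.

Other results also stop at nonparametric signal levels. The group Lasso analysis of [9] needs signals above $n^{-2/5}(\log n)^{1/2}$, even for the averages of the coefficient functions. In the white noise additive model with two derivatives, exact selection under an $L_2$ signal condition requires signals of order $n^{-4/9}(\log p)^{2/9}$ [3].

This article shows that the boundary under (2) is the parametric one, $(\log p/n)^{1/2}$. Under the regularity conditions of Section 3, with two derivatives and $5\kappa_2+\kappa_1<2$, a new procedure replaces (3) by $\exp(-cn^{1-2\kappa_1})$ for all $\log p\le cn^{1-2\kappa_1}$ and $\kappa_1<1/2$. It also selects no inactive variable. A matching lower bound holds for every screening rule. No smoothness in $v$ is required of the covariate distribution or of the censoring mechanism. To our knowledge, this boundary has not been attained before in model (1).

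The starting point is that a continuous function satisfying (2) has one sign, so its integral is large. Averaging local estimates is a known route to root-$n$ accuracy [19]. Here the average must have Gaussian tails in every direction, although the number of nuisance functions grows and the covariates may be heavy-tailed.

Section 2 defines the procedure, and Section 3 gives the upper and lower bounds. Section 4 treats tuning and computation, and Section 5 concludes. All proofs are in the Appendix.

## 2. NON-MARGINAL TOURNAMENT SCREENING METHOD

### 2.1 Screening method

The failure time $T$ and the censoring time $T_c$ are independent given $(Z,V)$. We observe $n$ independent copies of $(X,\Delta,Z,V)$, where $X=\min(T,T_c)$ and $\Delta=I(T\le T_c)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Fix an $\ell$-dimensional subspace $\mathcal F$ of $L_2[0,1]$ containing the constants. Let $S(f)$ be the $L_2$ norm of the projection of $f$ onto $\mathcal F$. The main case is $\ell=1$, where $S(f)=|\int_0^1f|$.

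For each set $U$ of at most $2k$ covariates, Section 2.2 defines an estimator $\hat\beta^U$ that uses only those covariates. Given $\delta>0$, say that $M$ *beats* $M'\ne M$ if, with $U=M\cup M'$,

$$\sum_{j\in M\setminus M'}\{S(\hat\beta^U_j)-\delta/2\}>\sum_{j\in M'\setminus M}\{S(\hat\beta^U_j)-\delta/2\}.\tag{4}$$

Among sets of size at most $k$, at most one beats all the others. Let $\hat M$ be that set, or the empty set if there is none. Comparisons of candidate supports on their union appear in [7, 12] for Gaussian linear and graphical models.

### 2.2 Bias-corrected local estimation algorithm

The tuning constants $m,N,q,A,R$ are specified in Section 3, and $r$ and $B$ come from the conditions there. Divide $[0,1]$ into $m$ equal bins. On a bin $J$, let $\phi(v)\in R^r$ collect the Legendre polynomials of degree below $r$, scaled so that $m\int_J\phi\phi^T$ is the identity. Put $D=r|U|$. Each $t\in R^D$ defines a vector polynomial $t(v)$ through $t(v)^Tz=t^T\{\phi(v)\otimes z\}$.

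Let $F=2+\sum_{l=0}^{q-1}q^l$. A bin with fewer than $2FN$ subjects is called *short*, and we set $\hat\theta=0$ there. In any other bin, split the first $2FN$ subjects, in index order, into $F$ folds of $N$ pairs. For a pair labelled $1,2$, define

$$Y=\Delta_1I(X_1<X_2)-\Delta_2I(X_2<X_1),\qquad W=\frac{|Y|}2\{\phi(V_1)\otimes Z_{1U}-\phi(V_2)\otimes Z_{2U}\}.$$

As in matched-pair analysis [8], this removes the baseline hazard and leaves a regression with link $g=\tanh$.

The *filtered mean* of vectors $\xi_1,\ldots,\xi_N$ is $\bar\xi=N^{-1}\sum_{i\in\mathcal I}\xi_i$, where $\mathcal I$ is a largest set with $\|\sum_{i\in\mathcal I}\xi_i\xi_i^T\|\le60N$. All ties are broken by fixed measurable rules.

**Algorithm 1** (one bin, one set $U$)

*Step 1.* On the first fold, let $\tilde\theta$ minimize $\sum_i\{Y_i-g(t^TW_i)\}^2$ over a minimal $n^{-2}$-net of $\{\|t\|\le2B\}$. Put $\tilde W=g'(\tilde\theta^TW)W$.

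*Step 2.* On the second fold, compute $\hat\sigma(a)=N^{-1}\sum_i\min\{(a^T\tilde W_i)^2,A^2\}$ for $a$ in a minimal $n^{-2}$-net of the unit sphere. Let $H$ be a symmetric matrix minimizing $\max_a|a^THa-\hat\sigma(a)|/\{1+\hat\sigma(a)\}$. If $H$ is not positive definite, return $\hat\theta=\tilde\theta$. Otherwise let $\mathcal B=\{w:\|w\|\le R,\ \|H^{1/2}w\|\le R\}$.

*Step 3.* Set $u^{[0]}=0$. To obtain $u^{[l+1]}$, compute $q$ copies $w_1,\ldots,w_q$ of $u^{[l]}$ from disjoint sets of unused folds. On one further fold, compute

$$\xi_i=H^{-1/2}\tilde W_i\Big\{Y_i-\sum_{j=0}^q\frac{g^{(j)}(\tilde\theta^TW_i)}{j!}\prod_{h=1}^jw_h^TW_i\Big\}.\tag{5}$$

Put $w'=w_1+H^{-1/2}\bar\xi$ and $u^{[l+1]}=w'I(w'\in\mathcal B)$.

*Step 4.* Return $\hat\theta=\tilde\theta+u^{[q]}$.

On each bin we set $\hat\beta^U(v)=\hat\theta(v)$. Inserting independent estimates into a Taylor polynomial is a known bias reduction device; see [10] and its references. Filtering by second moments comes from robust mean estimation; see [4].

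## 3. SURE SCREENING PROPERTY

Let $r\ge1$ be an integer, and let $\rho>0$, $B\ge1$ and $\kappa_2,\kappa_3\ge0$ be constants. Call a vector *sparse* if it has at most $2k$ nonzero entries.

(C1) The density of $V$ lies between $\rho$ and $B$ on $[0,1]$.

(C2) $|M^*|\le k\le\omega_2n^{\kappa_2}$. The function $\beta^*$ has $r$ continuous derivatives, with $\|\beta^*(v)\|\le B$ and $\max_j|\beta_j^{*(r)}(v)|\le B$ for all $v$.

(C3) There is a $\tau$ with $\int_0^\tau\lambda_0\ge\rho$ such that the event $\mathcal R=\{X\ge\tau,\ |\beta^*(V)^TZ|\le B\}$ satisfies
$$P(\mathcal R,\ |a^TZ-x|\ge\rho\mid V=v)\ge\rho$$
for all $v$, all real $x$ and all sparse unit vectors $a$.

(C4) For each integer $j\ge1$ there is a constant $B_j$ such that $\|a^TZ\|_{L_j}\le B_jn^{\kappa_3/2}$ for all sparse unit vectors $a$.

Condition (C3) is a small-ball condition in the sense of [11]. It takes the place of the at-risk and sample Hessian conditions of [13], and we do not claim that they imply it. Given (C2), it holds, for example, if $Z$ given $V$ is centered normal with eigenvalues bounded above and below, $P(T_c\ge\tau|Z,V)$ is bounded below, and $\int_0^\tau\lambda_0\asymp1$. Proposition 3.1 covers an eigenvalue version. Condition (C4) holds with $\kappa_3=0$ for sub-Gaussian or sub-exponential vectors. It holds with $\kappa_3=\kappa_2$ under the coordinatewise tail condition of [13], for every $\alpha>0$.

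Write $\kappa=\kappa_2+\kappa_3$, and suppose that

$$\kappa_3\le2\kappa_1\le1,\qquad(2r+1)\kappa+2\kappa_1<2r.\tag{6}$$

Choose any $\gamma$ with $(\kappa_1+\kappa/2)/r<\gamma<1-\kappa$, and any $\epsilon>0$ with $5\epsilon\le\min(1-\gamma-\kappa,\ r\gamma-\kappa_1-\kappa/2)$. Set

$$m=\lceil n^\gamma\rceil,\quad q=\lceil\kappa_1/\epsilon\rceil+3,\quad N=\Big\lfloor\frac{\rho n}{4Fm}\Big\rfloor,\quad A=n^{\kappa_3/2+\epsilon},\quad R=\frac{n^{-\epsilon}}A.$$

**Theorem 3.1.** *Assume (C1)–(C4) and (6). There are positive constants $c_1,c_2,n_0$, depending only on the constants in these conditions and on $\omega_1,\gamma,\epsilon$, with the following property. If $n\ge n_0$,*

$$\min_{j\in M^*}S(\beta^*_j)\ge\delta\ge\omega_1n^{-\kappa_1}\quad\text{and}\quad n\delta^2\ge c_2(\log p+\ell),$$

*then*

$$P(\hat M=M^*)\ge1-\exp(-c_1n\delta^2).$$

**Corollary 3.1.** *Assume (C1)–(C3) and (2), and suppose that every moment of $Z_j$ is bounded uniformly in $j$ and $n$. Let $0\le\kappa_1<1/2$ and $(2r+1)\kappa_2+\kappa_1<r$. Run the procedure with $\ell=1$, $\delta=\omega_1n^{-\kappa_1}$, and $k$ capped at $\lceil B^2/\delta^2\rceil$. Then, for some $c>0$ and all large $n$,*

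$$P(\hat M=M^*)\ge1-\exp(-cn^{1-2\kappa_1})\quad\text{whenever}\quad\log p\le cn^{1-2\kappa_1}.$$

For the lower bound, let $V$ be uniform and let $Z$ consist of independent random signs, independent of $V$. Take $\lambda_0=1$ and $T_c=\tau=1$. Let $P_j$ be the law with $\beta_j^*\equiv\delta\in(0,1]$ and all other coefficients zero. These laws satisfy (C1)–(C4) with $\kappa_3=0$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every rule $\tilde M$ with $|\tilde M|\le k\le p/2$,*

$$\min_jP_j(M^*\subseteq\tilde M)\le\min\Big\{(k/p)^{1/2}e^{Cn\delta^2},\ 1-\tfrac14e^{-Cn\delta^2}\Big\}.$$

Thus the error exponent and the range of $\log p$ in Corollary 3.1 are optimal up to constants, even if only sure screening is required.

**Remark 3.1.** With $r=2$, Corollary 3.1 allows $5\kappa_2+\kappa_1<2$. Already with $r=1$, its range contains the range $\kappa_1+\kappa_2<1/3$ of (3). For example, take normal covariates and $\kappa_1=\kappa_2=0.1$. With bandwidth $n^{-1/5}$, (3) allows $\log p=o(n^{0.05})$, whereas Corollary 3.1 allows $\log p\le cn^{0.8}$. If $r=2$, $\kappa_3=0$ and $\kappa_2<3/5$, we may take $\kappa_1=1/2$ in Theorem 3.1, so one-signed effects of size $C(\log p/n)^{1/2}$ suffice.

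**Remark 3.2.** Taking $\ell$ as large as $\log p$ changes only the constants. Theorem 3.1 therefore also covers sign-changing effects such as multiples of $\sin(2\pi v)$. These appear in the simulations of [13] but violate (2).

The gain over (3) persists if (C3) is weakened to a population sparse eigenvalue condition.

**Proposition 3.1.** *Replace the display in (C3) by*
$$P(\mathcal R|V=v)\ge\rho,\qquad E\{I(\mathcal R)(a^TZ-x)^2|V=v\}\ge\rho.$$
*Then Theorem 3.1 holds for $\ell=1$, with both occurrences of $n\delta^2$ replaced by $n\min\{\delta^2,\delta/(\sqrt kA^2)\}$.*

In the setting of Corollary 3.1, this gives the power $\min(1-2\kappa_1,\ 1-\kappa_1-3\kappa_2/2-2\epsilon)$. For small $\epsilon$, it exceeds the power in (3) throughout the range $\kappa_1+\kappa_2<1/3$.

## 4. IMPLEMENTATION ISSUES

### 4.1 Selection of the threshold

The threshold $\delta$ need only be a lower bound on the signal. If (6) holds with $\kappa_1=1/2$, one may take $\delta=a_n\{(\log p+\ell)/n\}^{1/2}$ with $a_n\to\infty$ arbitrarily slowly. Theorem 3.1 then gives consistent selection whenever all signals exceed this level. The bounds $r,\rho,B,k$ and $\kappa_3$ are treated as known.

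### 4.2 A computational barrier

Like the global optimizer in Theorem 3.1 of [13], $\hat M$ is defined by a search over supports. The next result suggests that this cost cannot always be avoided.

A statistic has *degree $d$* if it is a sum of terms, square integrable under the null law, each depending on at most $d$ of the vectors $Z_1,\ldots,Z_n$. Each term may depend arbitrarily on all the $(X_i,\Delta_i,V_i)$. This adapts the samplewise degree of [1].

**Theorem 4.1.** *Let $r=2$, $4/9<\kappa_1<1/2$, $1/2<\kappa_2\le3/5$ and $p\ge n^2$. There are a law $P_0$ with $M^*=\emptyset$ and a mixture $\bar P$ of laws with $M^*\ne\emptyset$ that have the following properties. All these laws satisfy (2) with $\omega_1=1$ and (C1)–(C4) with $\kappa_3=0$. If $d=o(n^{2\kappa_2-1})$, then, uniformly over statistics $\mathcal T$ of degree $d$,*

$$|\bar E\mathcal T-E_0\mathcal T|\le o(1)\{\mathrm{Var}_0(\mathcal T)\}^{1/2}.$$

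These exponents satisfy (6). Hence, if $\log p\le cn^{1-2\kappa_1}$, the test $I(\hat M\neq\emptyset)$ distinguishes $\bar P$ from $P_0$ with vanishing error. The failure of low-degree statistics is commonly taken as evidence of computational hardness, but it is not a proof of it. Negatively spiked designs, which our construction uses, also underlie the barrier in [2].

## 5. CONCLUSION

Under (C1)–(C4) and the sparsity restriction (6), one-signed varying effects can be selected exactly at the signal level that is necessary for screening a single constant effect. The guarantee concerns the procedure of Section 2, which is a theoretical construction, and we make no new claim about the estimator of [13]. We have not shown that (6) is necessary. Nor have we determined the sparsity levels at which a polynomial-time method can attain the same boundary.

## APPENDIX A. PROOFS

Throughout, $n$ is large, and $c,C$ are positive constants that may change between occurrences. Put $\zeta=AR=n^{-\epsilon}$ and $\mu=n^{-\kappa_1-3\epsilon}$. The choices in Section 3 give

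$$A\sqrt k\,m^{-r}+An^{-2}+\zeta^q\le C\mu,\qquad\mu\le\zeta R,\qquad NR^2\ge ckn^\epsilon,\qquad A^2\le n.\tag{7}$$

A quantity is *negligible* if it is uniformly $O(n^{-j})$ for every $j$, and an event is negligible if its probability is. By the Cauchy–Schwarz inequality, a variable with polynomially bounded $L_2$ norm has a negligible integral over a negligible event.

Fix $U\supseteq M^*$ with $1\le|U|\le2k$. In Lemmas A.1, A.3 and A.4, we condition on the bin labels of all subjects and consider a bin $J$ that is not short. Its pairs are then independent and identically distributed.

Let $\theta(v)$ be the Taylor polynomial of $\beta^*_U$ of degree $r-1$ at the left end of $J$. By (C2) and (7),

$$\sup_{v\in J}\|\beta_U^*(v)-\theta(v)\|\le C\mu,\qquad\|\theta\|\le2B.\tag{8}$$

For a pair, write $\eta_i=\beta^*(V_i)^TZ_i$ and $\eta=|Y|(\eta_1-\eta_2)/2$.

**Lemma A.1.** *For every unit vector $a\in R^D$ and every fixed $j\ge1$:*

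*(a) $E(Y|W,\eta)=g(\eta)$;*

*(b) $\|a^TW\|_{L_j}\le C_jn^{-\epsilon/2}A$ and $\|\eta-\theta^TW\|_{L_j}\le C_j\mu$;*

*(c) $P(|a^TW|\ge c,\ |\theta^TW|\le B+1)\ge c$.*

*In particular, the events $|a^TW|>A$, $\|W\|^2>DA^2$ and $|\eta-\theta^TW|>1$ are negligible.*

*Proof.* (a) Condition on $(Z_i,V_i)$, $i=1,2$, and let $y_i(t)=P(X_i>t|Z_i,V_i)$. An observed failure of subject $i$ has subdensity $y_i(t)e^{\eta_i}\lambda_0(t)$. Hence $Y=1$ and $Y=-1$ have conditional probabilities

$$e^{\eta_1}\int y_1y_2\lambda_0\quad\text{and}\quad e^{\eta_2}\int y_1y_2\lambda_0.\tag{9}$$

Conditioning also on $|Y|$ gives (a).

(b) It suffices to take $j\ge2/\epsilon$. Conditioning on $V\in J$ multiplies an $L_j$ norm by at most $(m/\rho)^{1/j}\le Cn^{\epsilon/2}$. Since $\|\phi(v)\|\le r$, the first bound follows from (C4). Taylor's formula gives

$$|\{\beta_U^*(V)-\theta(V)\}^TZ_U|\le m^{1-r}\int_J|\beta^{*(r)}(v)^TZ|\,dv.$$

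As $\|\beta^{*(r)}(v)\|\le B\sqrt k$, Minkowski's inequality and (7) give the second bound.

(c) Let $\mathcal R_i$ be the event $\mathcal R$ for subject $i$. When $|\eta_1|,|\eta_2|\le B$, (9) shows that the conditional probability of $|Y|=1$ is at least $2\rho e^{-B}$ times that of $X_1,X_2\ge\tau$. Therefore

$$P(|a^TW|\ge\rho/4,\ |\eta|\le B)\ge cP\{\mathcal R_1,\mathcal R_2,\ |a(V_1)^TZ_{1U}-a(V_2)^TZ_{2U}|\ge\rho/2\}.$$

We have $m\int_J\|a(v)\|^2dv=1$ and $\|a(v)\|\le r$, so (C1) gives $P(\|a(V_1)\|\ge1/2)\ge c$. Apply (C3) to subject 1, conditionally on $V_1$ and subject 2, and then use $P(\mathcal R_2)\ge\rho$. This bounds the right side below by a constant. Finally, (b) and Markov's inequality show that the three listed events are negligible, and (c) follows. □

**Lemma A.2.** *Let $\xi_1,\ldots,\xi_N$ be independent copies of $\xi$. Suppose that $\|E\xi\xi^T\|\le30$ and $p_*=P(\|\sum_i\xi_i\xi_i^T\|>30N)\le1/2$. Then $\|\bar\xi\|\le\sqrt{60}$ and $\|E\bar\xi-E\xi\|\le C\sqrt{p_*}$. Moreover, for every unit vector $a$ and $x\ge1$,*

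$$P\{|a^T(\bar\xi-E\xi)|>C\sqrt{x/N}\}\le7e^{-x}.$$

*Proof.* The first two bounds follow from the Cauchy–Schwarz inequality, since $\bar\xi$ is the ordinary mean outside an event of probability $p_*$.

For the third, we use Talagrand's two-point inequality [14, Theorem 3.1.1]. For a set $\mathcal G$ in a product probability space, let $f(z)$ be the minimum, over $z',z''\in\mathcal G$, of the number of indices with $z_i\notin\{z_i',z_i''\}$. The inequality states that $P(f\ge t)\le2^{-t}P(\mathcal G)^{-2}$.

Take $\mathcal G=\{\|\sum_i\xi_i\xi_i^T\|\le30N\}$. The indices matched by two points of $\mathcal G$ satisfy the filter constraint, so $N-|\mathcal I|\le f$. Thus at most $2x$ points are removed, except with probability $4e^{-x}$.

Let $z_i=a^T\xi_i$, and let $z_i^\circ$ be $z_i$ clipped at $\pm b$, where $b=(30N/x)^{1/2}$. The number of clipped points is binomial with mean at most $x$. It is therefore at most $3x$, except with probability $e^{-x}$. Clipping changes the expectation by at most $30/b$. Bernstein's inequality then gives $|N^{-1}\sum_iz_i^\circ-Ez_1|\le C\sqrt{x/N}$, except with probability $2e^{-x}$. On these three events,

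$$\Big|\sum_{i\in\mathcal I}z_i-\sum_{i=1}^Nz_i^\circ\Big|\le2xb+\sum_{i\in\mathcal I,\ |z_i|>b}|z_i|\le2xb+\sqrt{3x\cdot60N}\le C\sqrt{Nx}.\qquad□$$

Let $u=\theta-\tilde\theta$, and let $\Sigma=E(\tilde W\tilde W^T|\tilde\theta)$ for a fresh pair.

**Lemma A.3.** *(a) For $x\ge N\mu^2+k\log n$, we have $P(\|u\|>C\sqrt{x/N})\le2e^{-x}$.*

*(b) There is an event $\mathcal E$, determined by the first two folds, with $P(\mathcal E^c)\le Ce^{-cNR^2}$, on which*

$$2u\in\mathcal B,\qquad\lambda_{\min}(H)\ge c,\qquad\|H^{-1/2}\Sigma H^{-1/2}-\mathrm{Id}\|\le C\zeta.$$

*Proof.* (a) Put $L_t=\{Y-g(t^TW)\}^2-\{Y-g(\eta)\}^2$. Then $|L_t|\le4$, $EL_t=\|g(t^TW)-g(\eta)\|_{L_2}^2$ and $EL_t^2\le16EL_t$. Both nets in Algorithm 1 have log cardinality at most $Ck\log n$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, the sample mean of every $L_t$ is within $EL_t/2+C(k\log n+x)/N$ of $EL_t$.

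The net point nearest $\theta$ has $EL_t\le C\mu^2$. On this event, therefore,

$$\mathrm{dist}(\tilde\theta)\le C\sqrt{x/N},\quad\text{where }\ \mathrm{dist}(t)=\|g(t^TW)-g(\theta^TW)\|_{L_2}.$$

Lemma A.1(c) and the monotonicity of $g$ give $\mathrm{dist}(t)\ge c\|t-\theta\|$ for $\|t-\theta\|\le4B$. This proves (a).

(b) By (7), we may take $x=c_0^2NR^2$ for any small constant $c_0$. Then $\|u\|+\mathrm{dist}(\tilde\theta)\le Cc_0R$. Condition on such a $\tilde\theta$.

Outside a negligible event, $|u^TW|\le1$. Hence $\lambda_{\min}(\Sigma)\ge c$ by Lemma A.1(c). Since $|g''|\le2g'$, the bound $|u^TW|\le1$ also implies $|g(\theta^TW)-g(\tilde\theta^TW)|\ge e^{-2}|u^T\tilde W|$. For small $c_0$, we obtain $\|u\|\le R/2$ and $u^T\Sigma u\le R^2/8$.

Each summand of $\hat\sigma(a)$ lies in $[0,A^2]$ and has variance at most $A^2a^T\Sigma a$. Its mean differs negligibly from $a^T\Sigma a$. Bernstein's inequality at level $NR^2$ and a union bound give $|\hat\sigma(a)-a^T\Sigma a|\le C\zeta a^T\Sigma a$ on the net, except with probability $Ce^{-cNR^2}$. The minimizing property of $H$ then gives

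$$|a^T(H-\Sigma)a|\le C\zeta\,a^T\Sigma a\tag{10}$$

on the net. Consequently $\|H-\Sigma\|\le C\zeta\|\Sigma\|\le C\zeta n$. The mesh is $n^{-2}$ and $\lambda_{\min}(\Sigma)\ge c$, so (10) extends to the whole sphere. All three assertions follow. □

**Lemma A.4.** *For all $t\in R^D$,*

$$E\exp\{t^T(\hat\theta-\theta)\}\le\exp(C\mu\|t\|+C\|t\|^2/N).$$

*Proof.* In the first three steps, we condition on the first two folds and assume $\mathcal E$. Put $Q=H^{-1/2}\tilde W$, so that $\|EQQ^T-\mathrm{Id}\|\le C\zeta$.

*The population update.* For fixed $\mathbf w=(w_1,\ldots,w_q)\in\mathcal B^q$, let $\xi(\mathbf w)$ be the vector (5), and define

$$\Psi(\mathbf w)=H^{1/2}(w_1-u)+E\xi(\mathbf w).$$

Taylor's theorem, Lemma A.1 and the Cauchy–Schwarz inequality give

$$\|\Psi(u,\ldots,u)\|\le C\|\eta-\theta^TW\|_{L_2}+C\|(u^TW)^{q+1}\|_{L_2}\le C\mu.$$

The map $\Psi$ is affine in each argument. Adding $H^{-1/2}y$ to $w_i$ adds $K_iy$ to $\Psi$, where

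$$K_i=I(i=1)(\mathrm{Id}-EQQ^T)-E\Big[QQ^T\sum_{j=\max(i,2)}^q\frac{g^{(j)}(\tilde\theta^TW)}{j!\,g'(\tilde\theta^TW)}\prod_{h\le j,\,h\ne i}w_h^TW\Big].$$

Each ratio $g^{(j)}/g'$ is a polynomial in $g$, and so is bounded. Each product has at least one factor, and $|w_h^TW|\le\zeta$ outside a negligible event. Hence $\|K_i\|\le C\zeta$ uniformly on $\mathcal B^q$.

*The filter.* Outside a negligible event, the expression in braces in (5) is at most 3 in absolute value, and $\|\xi(\mathbf w)\|^2\le CkA^2\le C\zeta^3N$. In particular, $\|E\xi(\mathbf w)\xi(\mathbf w)^T\|\le10$.

We use the matrix Chernoff inequality [15, Theorem 1.1] in the following form. Suppose independent positive semidefinite $D\times D$ matrices have norms at most $b$, and their sum has expectation of norm at most $\nu$. Then the sum has norm above $3\nu$ with probability at most $De^{-\nu/b}$. Apply this with $\nu=10N$, after setting each $\xi_i$ to zero on its negligible event. It follows that Lemma A.2 applies with negligible $p_*$, uniformly in $\mathbf w$.

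*The recursion.* Put $\Xi_l=H^{1/2}(u^{[l]}-u)$ and $\mu_l=\mu+\zeta^l$. We claim that, for $l\le q$, unit vectors $a$ and $x\ge1$,

$$\|E\Xi_l\|\le C\mu_l,\qquad P\{|a^T\Xi_l|>C(\mu_l+\sqrt{x/N})\}\le Ce^{-x}.\tag{11}$$

This is trivial for $l=0$. Assume it for $l$. Replacing the arguments of $\Psi$ one at a time gives

$$H^{1/2}(w'-u)=\Psi(u,\ldots,u)+\sum_{i=1}^qK_iH^{1/2}(w_i-u)+\{\bar\xi-E(\xi|\mathbf w)\}.\tag{12}$$

Here $K_i$ is evaluated at $w_1,\ldots,w_{i-1}$, with the later arguments equal to $u$. It is therefore independent of $w_i$. Conditioning on $K_i$, and using the induction hypothesis and Lemma A.2, shows that (12) satisfies both bounds in (11) with $\mu_{l+1}$.

It remains to account for the restriction to $\mathcal B$. The first two terms in (12) have norm at most $C\zeta R$. Apply Lemma A.2 on a $1/2$-net of the sphere with at most $5^D$ points. Since $D=o(NR^2)$, for any fixed $c_0>0$ the last term has norm at most $c_0R$, except with probability $Ce^{-cNR^2}$. Lemma A.3(b) now gives $P(w'\notin\mathcal B)\le Ce^{-cNR^2}$.

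Both (12) and $\Xi_{l+1}$ are bounded by a constant, so the mean bound transfers to $\Xi_{l+1}$. The tail bound transfers for $x\le cNR^2$. For larger $x$ it follows from $\|\Xi_{l+1}\|\le2R$. Since $q$ is fixed, (11) holds.

*Removing the conditioning.* On $\mathcal E$, we have $\hat\theta-\theta=H^{-1/2}\Xi_q$. In all cases, $\|\hat\theta-\theta\|\le\|u\|+R\le C$. Thus, for a unit vector $a$, the variable $z=a^T(\hat\theta-\theta)$ satisfies

$$|Ez|\le C\mu,\qquad P\{|z|>C(\mu+\sqrt{x/N})\}\le Ce^{-x}\quad(x\ge1).\tag{13}$$

The tail bound uses (11) and Lemma A.3(b) for $x\le cNR^2$, and Lemma A.3(a) for larger $x$.

By (13), $z^+=\max(|z|-C\mu,0)$ has sub-Gaussian norm at most $CN^{-1/2}$. Let $\lambda\ge0$. If $\mu\le N^{-1/2}$, the same norm bound holds for $z$, so $Ee^{\lambda z}\le\exp(\lambda Ez+C\lambda^2/N)$. Otherwise $Ez^+\le C\mu$, and

$$Ee^{\lambda z}\le e^{C\lambda\mu}Ee^{\lambda z^+}\le\exp(C\lambda\mu+C\lambda^2/N).\qquad□$$

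**Lemma A.5.** *For every $f:[0,1]\to R^{|U|}$ with $\int\|f\|^2=1$ and every $y>0$,*

$$P\Big\{\int_0^1f^T(\hat\beta^U-\beta_U^*)\ge C\mu+y\Big\}\le e^{-cny^2}.$$

*Proof.* Index the bins by $b$, and put $t_b=\lambda\int_{J_b}\phi\otimes f$ for $\lambda>0$. Bessel's inequality gives $\sum_b\|t_b\|^2\le\lambda^2/m$, and hence $\sum_b\|t_b\|\le\lambda$.

Given the bin labels, the bins are independent. By (8), Lemma A.4 and $mN\ge cn$, the conditional expectation of $\exp\{\lambda\int f^T(\hat\beta^U-\beta_U^*)\}$ is at most

$$\exp(C\mu\lambda+C\lambda^2/n)\prod_b\{1+(e^{z_b}-1)I(J_b\text{ is short})\},\qquad z_b=2B\|t_b\|.$$

If $j$ specified bins are all short, their total count is below half its mean. By Chernoff's inequality, this has probability at most $e^{-cjN}$. Expanding the product shows that its expectation is at most $\prod_b\{1+(e^{z_b}-1)e^{-cN}\}$.

The $b$th factor is at most $\exp(z_be^{-cN/2})$ if $z_b\le cN/2$. Otherwise it is at most $e^{z_b}\le\exp\{2z_b^2/(cN)\}$. The unconditional moment generating function is therefore at most $\exp(C\mu\lambda+C\lambda^2/n)$. Apply Markov's inequality and optimize over $\lambda$. □

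*Proof of Theorem 3.1.* Let $M\ne M^*$ have size at most $k$. Put $U=M\cup M^*$ and $d=|M\triangle M^*|$. Since $S$ is a seminorm, (4) shows that $M^*$ beats $M$ unless

$$\sum_{j\in M\triangle M^*}S(\hat\beta_j^U-\beta^*_j)\ge d\delta/2.$$

In that case, the projection of these $d$ error functions onto $\mathcal F^d$ has norm at least $\sqrt d\,\delta/2$. Fix a $1/2$-net of the unit sphere of $\mathcal F^d$ with at most $5^{d\ell}$ elements. The error then has inner product at least $\sqrt d\,\delta/4$ with some element of the net. Since $\mu=o(\delta)$, Lemma A.5 bounds this probability by $5^{d\ell}e^{-cnd\delta^2}$.

At most $p^d$ sets $M$ have a given $d$. For large $c_2$, therefore,

$$P(\hat M\ne M^*)\le\sum_{d\ge1}\big(p\,5^\ell e^{-cn\delta^2}\big)^d\le e^{-c_1n\delta^2}.\qquad□$$

*Proof of Corollary 3.1.* By continuity and (2), $S(\beta_j^*)\ge\delta$ on $M^*$. Also $|M^*|\delta^2\le B^2$, so the cap preserves $|M^*|\le k$ and lets us replace $\kappa_2$ by $\min(\kappa_2,2\kappa_1)$. Minkowski's inequality gives (C4) with $\kappa_3=\kappa_2$. Thus (6) holds, and Theorem 3.1 applies. □

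*Proof of Theorem 3.2.* Conditions (C3) and (C4) follow from the Paley–Zygmund and Khintchine inequalities. Let $P_0$ be the law with $\beta^*=0$, and choose $j$ with $P_0(j\in\tilde M)\le k/p$.

The likelihood ratio for one subject is $L=\exp\{\Delta\delta Z_j-X(e^{\delta Z_j}-1)\}$, and $|\log L|\le3\delta$. Since $E_0L=E_jL^{-1}=1$, both $E_0L^2$ and $E_jL^{-2}$ are at most $1+C\delta^2$. The Cauchy–Schwarz inequality gives

$$P_j(j\in\tilde M)^2\le(k/p)e^{Cn\delta^2},\qquad\tfrac14\le P_0(j\notin\tilde M)^2\le P_j(j\notin\tilde M)e^{Cn\delta^2}.\qquad□$$

*Proof of Proposition 3.1.* Condition (C3) entered only through Lemma A.1(c). The same conditioning argument, applied to second moments and followed by removal of negligible events, now gives

$$E\{(a^TW)^2I(|a^TW|\le A,\ |\theta^TW|\le B+1)\}\ge c.$$

This still yields $\lambda_{\min}(\Sigma)\ge c$. By monotonicity of $g$, it also yields $\mathrm{dist}(t)\ge c\min(\|t-\theta\|,1/A)$. Hence Lemma A.3(a) holds under the further restriction $x\le cN/A^2$. Lemma A.3(b) is unchanged because $R=o(1/A)$. Thus (13) holds for $x\le cN/A^2$.

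The event $\mathcal E'=\{\|\hat\theta-\theta\|\le C/A\}$ fails with probability at most $2e^{-cN/A^2}$. The variable $zI(\mathcal E')$ satisfies (13) for all $x$. The complement of $\mathcal E'$ adds at most $2(e^{C\|t\|}-1)e^{-cN/A^2}$ to the moment generating function. This is at most $C\mu\|t\|$ when $\|t\|\le c'N/A^2$ for a small constant $c'$. So Lemma A.4 holds for such $t$.

When $\ell=1$, only constant $f$ are needed, and then $\|t_b\|=\lambda/m$. Optimizing over $\lambda\le cn/A^2$ in Lemma A.5 gives the bound $\exp\{-cn\min(y^2,y/A^2)\}$. Take $y=\sqrt d\,\delta/8$, use $d\le2k$, and sum as in the proof of Theorem 3.1. □

*Proof of Theorem 4.1.* Put $\delta=n^{-\kappa_1}$, $s_0=\lfloor n^{\kappa_2}/4\rfloor$, $s=4s_0$, $\sigma=\sqrt s\,\delta\le1$ and $m_0=\lfloor\delta^{-1/2}\rfloor$. Throughout, $V$ is uniform and $T_c=\tau=1$.

*Random phases.* Fix a smooth function $\Phi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Draw independent uniform angles $\upsilon_0,\ldots,\upsilon_{m_0}$. Let $\upsilon_b'\in[0,2\pi)$ equal $\upsilon_b-\upsilon_{b-1}$ modulo $2\pi$, and set

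$$\psi(v)=\upsilon_0+\sum_{b=1}^{m_0}\upsilon_b'\Phi(m_0v-b+1).$$

Modulo $2\pi$, each $\psi(v)$ is uniform, and on the $b$th interval of length $1/m_0$ it depends only on $(\upsilon_{b-1},\upsilon_b)$.

*The laws.* Form $\lfloor p/4\rfloor$ blocks of four covariates. Choose a uniformly random set $\mathcal A$ of $s_0$ blocks, and independent copies $\psi_j$ of $\psi$ for $j\in\mathcal A$. Define orthonormal vectors $a_1$ and $a_2(v)$ that vanish outside these blocks and, on block $j$, equal

$$s^{-1/2}(1,1,1,1)\quad\text{and}\quad(2/s)^{1/2}(\cos\psi_j,\sin\psi_j,-\cos\psi_j,-\sin\psi_j).$$

Let $\lambda_0=1$ and $\beta^*(v)=\sigma\{3a_1+a_2(v)\}$. Each active coefficient is at least $\delta$, and its second derivative is bounded by $C\delta m_0^2\le C$. Also $\|\beta^*(v)\|^2\le10$.

Write $x_1=a_1^TZ$ and $x_2=a_2(V)^TZ$. Given $V$, let $x_1$ and $y=3x_1+x_2$ be independent $N(0,1/12)$ variables. Independently, let $Z$ be standard normal on the orthogonal complement. The conditional covariance of $Z$ has eigenvalues in $[1/132,1]$, so (C1)–(C4) hold. Let $\bar P$ be the mixture of the resulting $n$-sample laws.

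The linear predictor is $\sigma y$. Hence the law of $O=(X,\Delta)$ depends neither on $V$ nor on the random parameters. Under $P_0$, give $O$ this law, let $Z$ be standard normal, and make $O,Z,V$ independent. This is model (1) with $\beta^*=0$ and baseline survival function $E\exp(-te^{\sigma y})$. It also satisfies (C1)–(C4).

*One subject.* Given the parameters, the likelihood ratio $L$ against $P_0$ is a fixed function of $(x_1,x_2,O)$, and $E_0(L|O,V)=1$. Its Gaussian factor is at most 12. The conditional density of $O$ is $\exp(\Delta\sigma y-Xe^{\sigma y})$, and the marginal density of $O$ is bounded below. Hence $E_0L^2\le C$.

Expand $L$ in orthonormal Hermite polynomials of $(x_1,x_2)$. Let $c_{ih}$ be the mean square, over $O$, of the coefficient of order $(i,h)$. Then $c_{00}=1$ and $\sum c_{ih}\le C$. Under the alternative, $x_1$ is independent of $O$. Thus $c_{10}=0$ and $c_{01}=E\{E(y|O)^2\}$. The conditional density above differs from its value at $y=0$ by at most $C\sigma|y|e^{2|y|}$. Since $Ey=0$, we get $c_{01}\le C\sigma^2$.

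Let $L'$ correspond to an independent draw of the parameters, and put $\nu=|\mathcal A\cap\mathcal A'|$. Under $P_0$ and given $V=v$, the cross-covariance of $(x_1,x_2)$ and $(x_1',x_2')$ is diagonal, with entries

$$\rho_1=\nu/s_0,\qquad\rho_2(v)=s_0^{-1}\sum_{j\in\mathcal A\cap\mathcal A'}\cos\{\psi_j(v)-\psi'_j(v)\}.$$

Mehler's formula gives $\chi:=E_0LL'-1=\int\sum_{i+h\ge1}c_{ih}\rho_1^i\rho_2(v)^h\,dv$. Since $|\rho_2|\le\rho_1\le1$,

$$|\chi|\le C\delta^2|\Theta|+C\nu^2/s^2,\qquad\Theta=\sum_{j\in\mathcal A\cap\mathcal A'}\int_0^1\cos(\psi_j-\psi_j').$$

We have $P(\nu\ge j)\le(s_0^2/\lfloor p/4\rfloor)^j\le e^{-j}$, so $\|\nu\|_{L_t}\le Ct$ for $t\ge1$. Condition on $\mathcal A$, $\mathcal A'$ and the $\psi_j'$, and separate the odd and even intervals. This splits $\Theta$ into two sums, each of at most $\nu m_0$ independent centered terms bounded by $1/m_0$. Hoeffding's inequality and the bound on $\nu$ give $\|\Theta\|_{L_t}\le Ct/\sqrt{m_0}$. Therefore

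$$\|\chi\|_{L_t}\le C(\delta^2t/\sqrt{m_0}+t^2/s^2).\tag{14}$$

*The full sample.* Let $\mathbb E$ average over the parameters. Then

$$\frac{d\bar P}{dP_0}=\sum_{\mathcal I\subseteq\{1,\ldots,n\}}\mathbb E\prod_{i\in\mathcal I}(L_i-1).$$

The terms are orthogonal under $P_0$, with squared norms $\mathbb E\chi^{|\mathcal I|}$. Because $E_0(L|O,V)=1$, the terms with $|\mathcal I|>d$ are orthogonal to every statistic of degree $d$. By the Cauchy–Schwarz inequality, (14) and $\binom nt\le(en/t)^t$,

$$|\bar E\mathcal T-E_0\mathcal T|^2\le\mathrm{Var}_0(\mathcal T)\sum_{t=1}^d\Big\{C\Big(\frac{n\delta^2}{\sqrt{m_0}}+\frac{nd}{s^2}\Big)\Big\}^t.$$

Here $n\delta^2/\sqrt{m_0}\asymp n^{1-9\kappa_1/4}\to0$ and $nd/s^2\to0$, so the sum tends to zero. □

## REFERENCES

[1] Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Proc. Conference on Learning Theory*.

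[2] Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[3] Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* **11**, 2321–2357.

[4] Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *Adv. Neural Inf. Process. Syst.* **33**.

[5] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70**, 849–911.

[6] Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *J. Amer. Statist. Assoc.* **109**, 1270–1284.

[7] Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

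[8] Holt, J. and Prentice, R. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* **61**, 17–30.

[9] Honda, T. and Yabe, R. (2017). Variable selection and structure identification for varying coefficient Cox models. *J. Multivariate Anal.* **161**, 103–122.

[10] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[11] Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

[12] Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *Proc. Conference on Learning Theory*. arXiv:1703.04886.

[13] Qu, L. and Sun, L. (2021). A non-marginal variable screening method for the varying coefficient Cox model. *Stat. Interface* **14**, 197–209.

[14] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**, 73–205.

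[15] Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

[16] Xu, C. and Chen, J. (2014). The sparse MLE for ultrahigh-dimensional feature screening. *J. Amer. Statist. Assoc.* **109**, 1257–1269.

[17] Yang, G., Yu, Y., Li, R. and Buu, A. (2016). Feature screening in ultrahigh dimensional Cox's model. *Statist. Sinica* **26**, 881–901.

[18] Yang, G., Zhang, L., Li, R. and Huang, Y. (2019). Feature screening in ultrahigh-dimensional varying-coefficient Cox model. *J. Multivariate Anal.* **171**, 284–297.

[19] Zhang, W., Lee, S.-Y. and Song, X. (2002). Local polynomial fitting in semivarying coefficient model. *J. Multivariate Anal.* **82**, 166–188.

[20] Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *J. Multivariate Anal.* **105**, 397–411.
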